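# Learning Minimax Policies from Smaller Incentives: A Trichotomy under Monotone Dose Response

Claude

*Autonomous unpublished manuscript*

## Abstract

When the return of an intervention depends on an agent's joint counterfactual response, a two-arm experiment only partially identifies the value of a policy. Testing weaker doses of the intervention can shrink the identified set, even if they will never be deployed. We determine how many experimental units are needed to exploit this information. We consider adaptive experiments with $K$ ordered doses in a fixed covariate segment, with outcomes in a fixed finite partial order and individual responses that are monotone in the dose. In the worst case over bounded returns, at any fixed and sufficiently small accuracy, learning the minimax policy takes $\Theta(1)$ units, $\Theta(\log K)$ units, or $K^2$ units up to polylogarithmic factors. The quadratic regime occurs exactly when the outcome order has a cycle in its Hasse diagram or contains a bowtie. All three regimes occur in the two-stage model of engagement and completion. There, in the worst case, one of the never-treat and always-treat benchmarks is exponentially more expensive than the other, and the sign of the return indicator decides which.

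## 1. Introduction

Incentives often act in two stages: a customer may claim a coupon, and may make a purchase. The paper that motivates this work, cited as [S], divides agents into six principal strata according to their counterfactual responses at both stages. It shows that one stratum probability, $e_2$, carries all of the non-identifiability. It then bounds $e_2$ and learns minimax policies relative to three benchmarks: never-treat, always-treat, and oracle.

A platform that can issue a ten-dollar coupon can usually also issue smaller ones. This suggests a question: *how much of the ambiguity about the ten-dollar coupon can smaller coupons remove, and how many customers does that take?*

Under monotone response, the first part has a closed-form answer, and a single smaller coupon can sometimes identify $e_2$ exactly. The main challenge is the second part. The sharp bounds depend on the whole dose-response curve, while each customer supplies one noisy observation at one dose. We show that the cost is governed by the partial order on the outcomes, and we classify all finite orders. Our contributions, all under monotone dose response, are as follows:

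- We characterize the outcome orders for which the sharp value bounds are Lipschitz in the dose-response curve, uniformly in the number $K$ of doses (Theorem 4.3).
- At fixed small accuracy, we prove that the worst-case sample complexity of minimax policy learning is constant, logarithmic, or nearly quadratic in $K$ (Theorem 5.2). The lower bounds cover all adaptive designs.
- For every finite order, we show that an adaptive design can estimate the sharp $K$-dose bounds while running only polylogarithmically many doses (Proposition 5.1).
- In the two-stage model, we show that the benchmarks of [S] differ exponentially in worst-case cost (Theorem 5.3).

## 2. Related Work

The loss criterion and the three benchmarks follow [S] and Ben-Michael et al. (2024), who study binary treatments. Multiple treatments and multi-stage outcomes are left as future work in [S].

Monotone treatment response was introduced by Manski (1997). The closest work on identification is Côté & Wang (2026), who use intermediate doses to tighten bounds on the effect distribution of a real-valued outcome with known marginals. Hashimoto et al. (2026) bound joint probabilities for discrete treatments and ordinal outcomes under monotonicity. The idea that intermediate doses are informative is therefore not ours. Our subject is the sampling cost of that information.

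The formulas in Lemma 4.1 are discrete counterparts of known bounds for copulas with a prescribed section: the Bertino bound and the total-variation bound of Kokol Bukovšek et al. (2023) and Ouyang et al. (2025). The orders in our quadratic regime form Class B of Fill & Machida (2001), who isolated that class while studying the existence of monotone couplings.

Our logarithmic upper bound uses distribution-function estimation from threshold queries (Meister & Nietert, 2021; Okoroafor et al., 2023). Our general upper bound rewrites a transport problem as a variant of an offline metrical task system (Borodin et al., 1992). It then follows the partition-and-sample principle of sublinear algorithms (Hassidim et al., 2009). To our knowledge, the stability characterization and the sample-complexity classification are new.

## 3. Preliminaries

### 3.1. Motivating Example

Let $t\in\{0,\dots,K\}$ index coupon values, with $0$ meaning no coupon. The platform must decide whether to deploy coupon $K$. A customer's potential outcome is $Z(t)=(I(t),Y(t))$, recording claim and purchase. The **two-stage model** assumes that $I(0)=0$ and that both coordinates are nondecreasing in $t$. For $K=1$ this is the assumption of [S], whose strata are listed in Table 1.

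*Table 1. Principal strata for the deployed coupon.*

| Stratum | $l_1$ | $l_2$ | $l_3$ | $l_4$ | $l_5$ | $l_6$ |
|---|---|---|---|---|---|---|
| $Z(0)$ | 00 | 00 | 01 | 00 | 00 | 01 |
| $Z(K)$ | 00 | 01 | 01 | 10 | 11 | 11 |
| Return | $r_1$ | $r_2$ | $r_3$ | $r_4$ | $r_5$ | $r_6$ |

As shown in [S], the expected return of deployment is $s\,e_2+V_0$. Here $e_2=\Pr(l_2)$, the *return indicator* is $s=r_2-r_3-r_5+r_6$, and $V_0$ is a linear function of the laws of $Z(0)$ and $Z(K)$.

### 3.2. Notations and Assumptions

In general, outcomes lie in a finite partial order $(\mathcal Z,\preceq)$ with $d\ge2$ states. Its *Hasse diagram* has an edge $v\to w$ when $v\prec w$ and no state lies strictly between them. We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathbf 1_v$ for the unit mass at $v$. Constants $c,C>0$ depend only on $\mathcal Z$ and may change between lines.

**Assumption 3.1 (Monotone Dose Response).** For every unit, $Z(0)\preceq\dots\preceq Z(K)$.

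Let $p_t$ be the law of $Z(t)$ and put $\Delta_t=p_t-p_{t-1}$. We call $p=(p_0,\dots,p_K)$ a *curve*. A *realization* of $p$ is any law on monotone paths with these marginals.

**Assumption 3.2 (Sequential Experiment).** A design assigns a dose $t$ to each new unit, using past observations and its own randomness. It then observes an independent draw from $p_t$.

We work within one covariate segment. Section 5.3 explains the extension to finitely many segments.

### 3.3. Policy Evaluation

Treating a unit earns a known return $r(Z(0),Z(K))\in[-1,1]$. Let $V^-(p)$ and $V^+(p)$ be the minimum and maximum expected return over all realizations of $p$. For an action $\pi\in\{0,1\}$, the worst-case value losses relative to never-treat, always-treat, and oracle are

$$R(\pi,\pi^0)=-\pi V^-,\qquad R(\pi,\pi^1)=(1-\pi)V^+,$$

$$R(\pi,\pi^o)=\pi\max\{-V^-,0\}+(1-\pi)\max\{V^+,0\}.$$

For a benchmark $\psi$, let $n_\psi(r;K,\varepsilon)$ be the least $n$ for which some design with at most $n$ units outputs $\hat\pi$ satisfying

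$$\Pr\Big(R(\hat\pi,\psi)-\min_\pi R(\pi,\psi)\le\varepsilon\Big)\ge\tfrac34\quad\text{for every curve in the model.}$$

## 4. The Minimax Approach with Intermediate Doses

### 4.1. Partial Identification

In the two-stage model, let $q_t=p_t(01)$ be the share who buy without claiming. Let $D=\sum_{t=1}^K(-\Delta_t(10))^+$ be the total decline in the share who claim without buying.

**Lemma 4.1.** *In the two-stage model, the identified set of $e_2$ is $[L,U]$, where*

$$L=q_K-\min_{0\le t\le K}q_t,\qquad U=q_K-\big(q_0-p_K(11)+D\big)^+.$$

For $K=1$ this recovers the bounds of [S]. A uniformly small perturbation of the curve barely changes $L$. In contrast, many small oscillations can change $D$, and hence $U$, by a constant.

### 4.2. Stability of the Worst-case Value

**Definition 4.2.** A *bowtie* consists of two incomparable states that both lie below two other incomparable states. The order $\mathcal Z$ is **tame** if it contains no bowtie and its Hasse diagram has no undirected cycle. Otherwise it is **wild**.

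The two-stage order is wild because of the cycle $00,10,11,01$. Forbidding the move $00\to01$ makes it tame. That move defines the stratum $l_2$, so the cycle is present precisely because [S] does not exclude this stratum.

**Theorem 4.3 (Stability).**

*(a) If $\mathcal Z$ is tame, then for every $K$, every return, and all curves $p,p'$,*

$$|V^\pm(p)-V^\pm(p')|\le C\max_t\|p_t-p'_t\|.$$

*If, in addition, $\mathcal Z$ has no three-element chain, then $V^-=V^+$ is a linear function of $(p_0,p_K)$.*

*(b) If $\mathcal Z$ is wild, there is a return such that, for every $K\ge d$, two curves satisfy $\max_t\|p_t-p'_t\|\le C/K$ and $V^+(p')-V^+(p)\ge c$.*

The proofs are in Appendix A.

## 5. Policy Learning from Data

### 5.1. Estimation of the Sharp Bounds

**Proposition 5.1.** *Let $K\ge2$ and $0<\varepsilon\le1/4$. Under Assumptions 3.1 and 3.2, for every finite order, each of the following is achievable with probability at least $3/4$.*

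*(a) Using $C\varepsilon^{-3}\log K$ units, output a curve $\hat p$ with $\max_t\|\hat p_t-p_t\|\le\varepsilon$.*

*(b) For any given return, estimate both $V^-$ and $V^+$ within $\varepsilon/2$, using at most $(\varepsilon^{-1}\log K)^C$ distinct doses and $CK^2\varepsilon^{-2}\log K$ units at each.*

Part (b) needs no stability. It runs few doses, but measures each to precision of order $\varepsilon/K$. The proof is in Appendix B.

### 5.2. Learning the Optimal Policy

> **Algorithm 1.** Estimate the minimax action relative to $\psi$.
>
> **Step 1.** Estimate $V^\pm$ within $\varepsilon/2$:
> - If $\mathcal Z$ is tame and has no three-element chain, use sample means at doses $0$ and $K$.
> - If $\mathcal Z$ is tame and has such a chain, evaluate $V^\pm$ on the curve from Proposition 5.1(a), run at accuracy $c\varepsilon$.
> - If $\mathcal Z$ is wild, use Proposition 5.1(b).
>
> **Step 2.** Substitute the estimates into $R(\cdot,\psi)$ and return a minimizer.

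### 5.3. Excess Worst-case Value Loss

**Theorem 5.2 (Trichotomy).** *Under Assumptions 3.1 and 3.2, there is $\varepsilon_0>0$, depending only on $\mathcal Z$, such that the following holds for $\varepsilon\le\varepsilon_0$, $K\ge d$, and each $\psi\in\{\pi^0,\pi^1,\pi^o\}$. Write $n=\sup_r n_\psi(r;K,\varepsilon)$.*

*(i) If $\mathcal Z$ is tame and has no three-element chain, then $c\varepsilon^{-2}\le n\le C\varepsilon^{-2}$.*

*(ii) If $\mathcal Z$ is tame and has a three-element chain, then $n\le C\varepsilon^{-3}\log K$. If also $K\ge\varepsilon^{-2}$, then $n\ge c\varepsilon^{-3}\log K$.*

*(iii) If $\mathcal Z$ is wild, then $cK^2\varepsilon^{-2}\le n\le K^2(\varepsilon^{-1}\log K)^C$.*

For multi-stage outcomes, let a state be a set of completed stages that respects given prerequisites, and order states by inclusion. A single stage gives case (i). A strict funnel of two or more stages gives case (ii). If two stages can be completed in either order, the Hasse diagram has a four-cycle, which gives case (iii).

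**Theorem 5.3 (Two-stage Model).** *Consider the two-stage model under Assumption 3.2, with $K\ge4$ and $\varepsilon$ below an absolute constant. The supremum of $n_\psi(r;K,\varepsilon)$ over returns with a given sign of $s$ is:*

| | Never-treat | Always-treat | Oracle |
|---|---|---|---|
| $s=0$ | constant | constant | constant |
| $s>0$ | logarithmic | quadratic | quadratic |
| $s<0$ | quadratic | logarithmic | quadratic |

*The entries mean the respective bounds in Theorem 5.2(i), (ii), and (iii), including the condition $K\ge\varepsilon^{-2}$ for the logarithmic lower bound.*

Both theorems are proved in Appendix C.

The upper bounds extend to a finite set $\mathcal X$ of covariate segments from which the experimenter can recruit. Repeat the endpoint estimation $O(\log(2|\mathcal X|))$ times per segment and take medians. With probability at least $3/4$, every segment loss is then accurate to $\varepsilon/2$. Minimizing the population-weighted loss, with known segment shares, gives excess loss at most $\varepsilon$ within any policy class, including a budget-constrained one.

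## 6. Numerical Illustration

The following values are exact evaluations of Lemma 4.1. List states in the order $(00,01,10,11)$ and take $K=2$, with

$$p_0=(0.8,0.2,0,0),\qquad p_2=(0.4,0.2,0.1,0.3).$$

For returns $(0,1,0,-0.5,0.1,-0.5)$, the value of deployment is $0.4e_2-0.02$.

*Table 2. Effect of observing one smaller coupon.*

| Smaller coupon $p_1$ | Set for $e_2$ | Set for the value | Actions for $\pi^0,\pi^1,\pi^o$ |
|---|---|---|---|
| not observed | $[0,0.2]$ | $[-0.02,0.06]$ | 0, 1, 1 |
| $(0.7,0,0.1,0.2)$ | $\{0.2\}$ | $\{0.06\}$ | 1, 1, 1 |
| $(0.4,0.2,0.4,0)$ | $\{0\}$ | $\{-0.02\}$ | 0, 0, 0 |

With two arms, the benchmarks disagree. The third arm can remove the ambiguity in either direction.

## 7. Conclusion

Under monotone response, doses that are never deployed carry information about principal strata. At fixed small accuracy, the outcome order determines whether the worst-case cost of using this information is constant, logarithmic, or nearly quadratic in the number of doses.

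Several limitations remain. In the quadratic regime, we determine the exponent of $K$ but not the logarithmic factors or the exponent of $\varepsilon$. The lower bounds use worst-case returns, which may depend on $\varepsilon$. Our results concern sample size rather than computation, and they do not cover continuous covariates or violations of monotonicity.

## References

[S] The source paper, on minimax policy learning with two-stage outcomes and six counterfactual principal strata. Title and authors were not supplied.

Ben-Michael, E., Imai, K., and Jiang, Z. Policy learning with asymmetric counterfactual utilities. *JASA*, 2024.

Borodin, A., Linial, N., and Saks, M. An optimal on-line algorithm for metrical task system. *JACM*, 1992.

Côté, B. and Wang, R. Probability of worthwhile effect of monotone-response treatments. arXiv:2607.14414, 2026.

Fill, J. A. and Machida, M. Stochastic monotonicity and realizable monotonicity. *Annals of Probability*, 2001.

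Hashimoto, N., Kawakami, Y., and Tian, J. Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762, 2026.

Hassidim, A., Kelner, J., Nguyen, H., and Onak, K. Local graph partitions for approximation and testing. *FOCS*, 2009.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

Kamae, T., Krengel, U., and O'Brien, G. L. Stochastic inequalities on partially ordered spaces. *Annals of Probability*, 1977.

Kokol Bukovšek, D., Mojškerc, B., and Stopar, N. Exact upper bound for copulas with a given diagonal section. arXiv:2308.02220, 2023.

Manski, C. F. Monotone treatment response. *Econometrica*, 1997.

Meister, M. and Nietert, S. Learning with comparison feedback: Online estimation of sample statistics. *ALT*, 2021.

Okoroafor, P., Gupta, V., Kleinberg, R., and Goh, E. Non-stochastic CDF estimation using threshold queries. *SODA*, 2023.

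Ouyang, Y., Sun, Y., and Zhang, H.-P. On the pointwise supremum of the set of copulas with a given curvilinear section. arXiv:2412.20629, 2025.

Strassen, V. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.

## A. Proofs in Section 4

We use the following form of Strassen's theorem (Strassen, 1965; Kamae et al., 1977). Nonnegative measures $p_0,\dots,p_K$ of equal mass are the marginals of a measure on monotone paths if and only if $p_t(S)$ is nondecreasing in $t$ for every upward-closed set $S$.

### A.1. Proof of Lemma 4.1

Put $H_t=\Pr(Z(0)=Z(t)=01)$, so that $H_0=q_0$ and $e_2=q_K-H_K$. At dose $t$, units starting at $01$ have mass $H_t$ at $01$ and mass $q_0-H_t$ at $11$. Units starting at $00$ make up the rest of $p_t$.

Apply Strassen's theorem to both groups. Upward-closed sets containing $01$ impose no condition on $H$. The sets $\{11\}$ and $\{10,11\}$, together with nonnegativity, show that $H$ is attainable exactly when

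$$0\le H_t\le q_t,\qquad 0\le H_{t-1}-H_t\le w_t:=\Delta_t(11)-(-\Delta_t(10))^+.$$

Since $p$ is a curve, $w_t\ge\max\{0,q_{t-1}-q_t\}$. Hence both $H_t=\min_{u\le t}q_u$ and $H_t=(q_0-\sum_{u\le t}w_u)^+$ are feasible. The constraints make them the largest and smallest feasible sequences. Finally, $\sum_tw_t=p_K(11)-D$, and convexity gives all intermediate values. ∎

### A.2. Proof of Theorem 4.3(a)

We first show how to repair a single queue by serving overdue items first, as in deadline scheduling. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

**Lemma A.1.** *Let $A_t,A'_t,y_t$ be nondecreasing sequences of nonnegative vectors, with $y_0=0$ and $y_t\le A_t$. Let $\Phi'_t$ be nondecreasing scalars with $\Phi'_0=0$ and $\Phi'_t\le\|A'_t\|$. Suppose that $\|A_t-A'_t\|\le\alpha$ and $\big|\|y_t\|-\Phi'_t\big|\le\beta$ for all $t$. Then there is a nondecreasing sequence $y'$ with $y'_0=0$ and*

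$$y'_t\le A'_t,\qquad\|y'_t\|=\Phi'_t,\qquad\|y'_t-y_t\|\le2\alpha+3\beta.$$

*Proof.* Given $y'_{t-1}$, put $m=y'_{t-1}\vee(y_t\wedge A'_t)$, so that $y'_{t-1}\le m\le A'_t$. Move linearly from $y'_{t-1}$ to $m$ and then to $A'_t$, stopping when the total equals $\Phi'_t$. This defines $y'_t$. Let $S_t=\|(y'_t-y_t)^+\|$.

If $y'_t\le m$, then $y'_t\le y'_{t-1}\vee y_t$. Since $y_t\ge y_{t-1}$, this gives $S_t\le S_{t-1}$.

If $y'_t\ge m$, then $(y_t-y'_t)^+\le(A_t-A'_t)^+$, which gives $S_t\le\alpha+\beta$.

Thus $S_t\le\alpha+\beta$ for all $t$, and $\|y'_t-y_t\|\le2S_t+\beta$. ∎

**Edge flows.** Let $\mathcal Z$ be tame and put $\eta=\max_t\|p_t-p'_t\|$. For a Hasse edge $e$, let $S_e$ be the component containing its head after $e$ is deleted. This set is upward closed and excludes the tail of $e$. A unit has *crossed* $e$ by dose $t$ if the unique Hasse path from $Z(0)$ to $Z(t)$ uses $e$. In every realization, this event has probability

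$$\Phi_e(t)=p_t(S_e)-p_0(S_e).$$

The corresponding flows for $p'$ satisfy $|\Phi'_e(t)-\Phi_e(t)|\le2\eta$.

If there is no three-element chain, a unit crosses $e=(a,b)$ by dose $K$ exactly when $(Z(0),Z(K))=(a,b)$. The numbers $\Phi_e(K)$ and $p_0$ then determine the endpoint law linearly. This proves the last assertion of (a).

**Labels.** In general, fix a realization of $p$ with endpoint law $J$. Label each unit by $(Z(0),Z(K))$. Let $\sigma_v(t)$ be the vector of label masses at state $v$. Let $y_e(t)$ be the vector of label masses that have crossed $e$. Then

$$\sigma_v(t)=\sigma_v(0)+\sum_{e\text{ into }v}y_e(t)-\sum_{e\text{ out of }v}y_e(t).\tag{1}$$

We construct nonnegative $\sigma'$ and nondecreasing $y'$ that satisfy (1), have totals $p'$ and $\Phi'$, and lie within $C\eta$ of $\sigma$ and $y$.

Let $\mathcal D$ consist of the states whose lower sets are chains, and let $\mathcal U=\mathcal Z\setminus\mathcal D$. The set $\mathcal D$ is downward closed, and each of its states has at most one incoming edge. Every state in $\mathcal U$ lies above two incomparable states. Since there is no bowtie, it has at most one outgoing edge.

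**Edges from $\mathcal D$ to $\mathcal U$.** Obtain $y'_e$ from Lemma A.1, taking both $A_t$ and $A'_t$ to be the all-ones vector.

**States in $\mathcal U$.** Process these in increasing order. At $v$, choose a nonnegative $\sigma'_v(0)$ with total $p'_0(v)$ and within $\eta$ of $\sigma_v(0)$. All incoming flows are already defined. Put

$$A'_t=\sigma'_v(0)+\sum_{e\text{ into }v}y'_e(t),$$

and define $A_t$ likewise. If $v$ has no outgoing edge, set $\sigma'_v(t)=A'_t$. Otherwise let $e$ be its outgoing edge. Since $\|A'_t\|=p'_t(v)+\Phi'_e(t)$, Lemma A.1 supplies $y'_e$. Set $\sigma'_v(t)=A'_t-y'_e(t)$.

**States in $\mathcal D$.** Reverse time by writing $\tilde y_e(t)=y_e(K)-y_e(K-t)$. Equation (1) becomes

$$\sigma_v(K-t)=\sigma_v(K)+\sum_{e\text{ out of }v}\tilde y_e(t)-\sum_{e\text{ into }v}\tilde y_e(t).$$

The last sum has at most one term. The preceding construction therefore applies in decreasing order, starting from $\sigma'_v(K)$. Recover the flows as $y'_e(t)=\tilde y'_e(K)-\tilde y'_e(K-t)$.

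**Conclusion.** We used Lemma A.1 once per edge, so all errors are at most $C\eta$, independently of $K$. By (1) and Strassen's theorem, each label's component of $\sigma'$ is realized by a measure on monotone paths. Their sum realizes $p'$. Its endpoint law satisfies

$$J'(a,b)\ge\sigma'^{\,(a,b)}_a(0)-\sum_{v\ne b}\sigma'^{\,(a,b)}_v(K).$$

Without primes, the right side equals $J(a,b)$. Hence $\|J-J'\|=2\|(J-J')^+\|\le C\eta$. Exchanging $p$ and $p'$ completes the proof. ∎

### A.3. Proof of Theorem 4.3(b)

Take the return to be the indicator of the event in the following lemma, with $\rho=1/(4d)$.

**Lemma A.2.** *If $\mathcal Z$ is wild, there is an event $E=\{Z(0)=a,\ Z(K)=b\}$ with the following property. For $K\ge d$ and $0<\rho\le1/(4d)$, there are curves $p,p'$ such that:*

- *all marginals have the same support, on which every mass is at least $1/(2d)$;*
- *$\max_t\|p_t-p'_t\|\le C\rho/K$;*
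- *the identified set of $\Pr(E)$ is $\{0\}$ under $p$ and contains $[0,\rho]$ under $p'$.*

*Proof.* Choose a subset $\mathcal Z'$ whose own Hasse diagram has a cycle: either $\mathcal Z$ or a bowtie. Traverse the cycle, and let $F^+$ and $F^-$ be the edges traversed upward and downward. Both sets are nonempty. Writing $\partial(v,w)=\mathbf 1_w-\mathbf 1_v$, we have

$$\sum_{e\in F^+}\partial e=\sum_{e\in F^-}\partial e.\tag{2}$$

Fix $(a,b)\in F^+$, and start both curves at the uniform law on $\mathcal Z'$. Form $M=\lfloor K/|F^-|\rfloor$ blocks of $|F^-|$ steps, and put $\mu=\rho/M$. In each block, $p$ adds the vectors $\mu\,\partial e$, $e\in F^-$, one per step. The curve $p'$ adds all of them at the first step. Both curves are constant after the last block.

Every state loses at most $2\rho$, which gives the first assertion. The curves agree at block ends, which gives the second. Both can be realized by moving disjoint groups of units once each along $F^-$, giving $\Pr(E)=0$. By (2), $p'$ can also be realized using $F^+$, giving $\Pr(E)=\rho$.

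Now take any realization of $p$ and a step with increment $\mu\,\partial(v,w)$. The moves at this step form an acyclic flow whose only source is $v$ and whose only sink is $w$. This flow decomposes into increasing paths from $v$ to $w$ in $\mathcal Z'$. The only such path is the edge itself. At steps with zero increment, no unit moves. Thus units move only along $F^-$, whereas $E$ requires a move along $(a,b)\in F^+$. ∎

## B. Proofs in Section 5.1

### B.1. Proof of Proposition 5.1(a)

Okoroafor et al. (2023) prove the following. Given one threshold query to each of $C\eta^{-3}\log K$ values in $\{0,\dots,K+1\}$, an algorithm estimates their empirical distribution function uniformly within $\eta$, with probability at least $3/4$. For independent draws, the Dvoretzky–Kiefer–Wolfowitz inequality gives population error at most $2\eta$ with probability at least $2/3$. Repetition and pointwise medians reduce the failure probability to $1/(4d)$.

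For each state $v$, apply this to the first dose at which $Z(t)\succeq v$, taken as $K+1$ if there is none. Assigning a dose is a threshold query to this variable. We thus estimate every $\Pr(Z(t)\succeq v)$ within $2\eta$, with probability at least $3/4$.

Output any curve that agrees with the estimates within $2\eta$. On the success event, the true curve is one such curve. The probabilities $\Pr(Z(t)\succeq v)$ determine $p_t$ through a fixed invertible triangular system, so the error is at most $C\eta$. Take $\eta=c\varepsilon$. ∎

### B.2. A Dual Representation

Let $\mathcal C$ be the cone generated by the vectors $\mathbf 1_w-\mathbf 1_v$ with $v\preceq w$. For $\Delta\in\mathcal C$ and $u\in\mathbb R^{\mathcal Z\times\mathcal Z}$, define

$$\mathcal Y(\Delta)=\Big\{y:\ y(a,\cdot)\in\mathcal C\text{ for all }a,\ \sum_a y(a,\cdot)=\Delta\Big\},\qquad h(u,\Delta)=\min_{y\in\mathcal Y(\Delta)}\langle u,y\rangle.$$

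Let $\operatorname{ht}(v)$ count the states strictly below $v$. Checking the generators of $\mathcal C$ gives

$$\|\Delta\|\le\|y\|\le2\langle\operatorname{ht},\Delta\rangle\qquad\text{for }y\in\mathcal Y(\Delta).\tag{3}$$

Put

$$\Omega=\Big\{\omega\in[-2,2]^{\mathcal Z}:\sum_a\omega_a=0\Big\},\qquad\tau(\omega,\omega')=\max_a(\omega_a-\omega'_a).$$

The function $\tau$ obeys the triangle inequality. On $\Omega$ it satisfies $\|\omega-\omega'\|_\infty/d\le\tau(\omega,\omega')\le4$. Write $u^v=u(\cdot,v)$, extend $r$ by zero to all pairs, and set $u_{K+1}=r$.

**Lemma B.1.** *$V^-(p)$ is the maximum, over $u_1,\dots,u_K$ with all columns in $\Omega$, of*

$$G(u)=\sum_a p_0(a)u_1(a,a)+\sum_{t=1}^K h(u_t,\Delta_t)-\sum_{t=1}^K\sum_v p_t(v)\,\tau(u_t^v,u_{t+1}^v).$$

*Proof.* For any realization, put $x_t(a,v)=\Pr(Z(0)=a,\ Z(t)=v)$. Then $x_t-x_{t-1}\in\mathcal Y(\Delta_t)$. Summation by parts gives

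$$\langle r,x_K\rangle=\langle u_1,x_0\rangle+\sum_{t=1}^K\langle u_t,x_t-x_{t-1}\rangle-\sum_{t=1}^K\langle u_t-u_{t+1},x_t\rangle\ge G(u).$$

Conversely, linear programming duality gives functions $\phi_0,\dots,\phi_K$ with $\sum_t\langle\phi_t,p_t\rangle=V^-$ and $\sum_t\phi_t(z_t)\le r(z_0,z_K)$ on every monotone path. Define

$$u_t(a,v)=\min_{v\preceq z_t\preceq\dots\preceq z_K}\Big[r(a,z_K)-\sum_{j=t}^K\phi_j(z_j)\Big].$$

This function is nondecreasing in $v$, so $h(u_t,\Delta_t)\ge0$. Choosing $z_t=v$ gives $\tau(u_t^v,u_{t+1}^v)\le-\phi_t(v)$. Dual feasibility gives $u_1(a,a)\ge\phi_0(a)$. Hence $G(u)\ge V^-$.

Each column of $u_t$ has oscillation at most $2$, because $|r|\le1$. Adding a constant $g(v)$ to each column $v$ of $u_t$ changes $G$ by $\langle g,\Delta_t\rangle+\langle g,p_{t-1}\rangle-\langle g,p_t\rangle=0$. We may therefore center every column, which places it in $\Omega$. ∎

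### B.3. Estimating a Switching Problem from Few Steps

A *$(k,m)$-problem* consists of:

- steps $t=1,\dots,T$ with lengths $\lambda_t>0$ and total length $\Lambda$;
- rewards $f_t:\Omega^k\times\Omega^m\to[-\lambda_t,\lambda_t]$ that are $\lambda_t$-Lipschitz in the sup norm;
- weights $w_t\in[0,\infty)^k$ on the boundary after each step $t<T$, with $\|w_t-w_{t-1}\|_\infty\le\lambda_t$ for $1<t<T$.

Its value at a parameter $z\in\Omega^m$ is

$$W(z)=\max_{u_1,\dots,u_T\in\Omega^k}\Big[\sum_t f_t(u_t,z)-\sum_{t<T}\sum_{v=1}^k w_t(v)\,\tau(u_t^v,u_{t+1}^v)\Big].$$

*Reading* step $t$ reveals $f_t$, $w_t$, and $\lambda_1+\dots+\lambda_t$. Suppose that a number $\ell\ge2+\log(\Lambda/\min_t\lambda_t)$ is known. In this subsection, constants may also depend on $k$ and $m$.

**Lemma B.2.** *For $0<\delta\le1/8$, a randomized algorithm reads at most $(\ell/\delta)^C$ steps and returns $\hat W$ with $\mathbb E\|\hat W-W\|_\infty\le\delta\Lambda$.*

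*Proof.* We use induction on $k$, simultaneously for all $m$. It suffices to obtain error $C\delta\Lambda$ and then rescale $\delta$. The idea is to cut wherever switching is cheap. Everywhere else, some coordinate is expensive to switch and can be frozen.

For an interval $Q$ of steps, let $|Q|$ be its total length and $W_Q$ the value of the problem restricted to it. The function $W_Q/|Q|$ is bounded by $1$ and is $1$-Lipschitz. Put $\theta=\delta^2/\ell$ and $M=\lceil2/(\theta\delta)\rceil$.

**Step 1: Cutting.** Lay the steps of $Q$ end to end as half-open segments. Make each step containing a multiple of $|Q|/M$ a one-step *cell*, and make the remaining runs of steps cells as well. There are $O(M)$ cells, and each multi-step cell has length at most $|Q|/M$. Since $T\le e^\ell$, binary search finds the cells with $O(M\ell)$ reads.

Call a boundary between cells *central* if it has length at least $\delta|Q|$ on each side. If some central boundary $t$ satisfies $\|w_t\|_\infty\le\theta|Q|$, split $Q$ at the first such boundary and recurse. Otherwise call $Q$ a *leaf*. Start from the whole interval.

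The recursion has depth at most $\ell/\delta$. Each split changes the value by at most $4k\theta|Q|$, which bounds the switching cost at the cut. Therefore

$$\Big\|W-\sum_{\text{leaves }Q}W_Q\Big\|_\infty\le4k\theta\Lambda\,\ell/\delta=4k\delta\Lambda.\tag{4}$$

The leaf containing any given point can be found with $O(M\ell^2/\delta)$ reads.

**Step 2: Trimming a leaf.** Delete the cells contained in the first or last $2\delta|Q|$ of a leaf $Q$, leaving an interval $Q'$. Restricting a sequence, or extending it by constants, shows that $\|W_Q-W_{Q'}\|_\infty\le4\delta|Q|$.

Let $B=\{i,\dots,j\}$ be a remaining multi-step cell. Since $|B|\le\delta|Q|$, its right boundary is central. Hence

$$\|w_j\|_\infty>\theta|Q|\ge2|B|/\delta.$$

Call a coordinate $v$ *heavy* on $B$ if $w_j(v)\ge2|B|/\delta$, and *light* otherwise. At least one coordinate is heavy. For $i\le t\le j$, we have $|w_t(v)-w_j(v)|\le|B|$. On these boundaries, heavy weights are therefore at least $|B|/\delta$ and light weights are at most $3|B|/\delta$.

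When $k=0$, we read $\|w_j\|_\infty$ as $0$, so no multi-step cell remains. Step 4 then makes no recursive call, which gives the base case.

**Step 3: Freezing heavy coordinates.** Fix $z$ and an optimal sequence on $Q'$. Comparison with a constant sequence shows that it pays at most $2|Q|$ in switching costs. For $v$ heavy on $B$, put $x_{B,v}=\sum_{t=i}^{j-1}\tau(u_t^v,u_{t+1}^v)$. Then

$$\sum_{B}\sum_{v\text{ heavy}}|B|\,x_{B,v}\le2\delta|Q|.$$

Replace $u_t^v$ by $u_i^v$ throughout $B$. This has three effects:

- Rewards fall by at most $d|B|x_{B,v}$.
- Switching costs inside $B$ fall by at least $(w_j(v)-|B|)x_{B,v}$.
- The cost at boundary $j$ rises by at most $w_j(v)x_{B,v}$. This follows from the triangle inequality, since the first step of the next cell is unchanged.

Requiring all heavy coordinates to be constant on their cells thus lowers the value by at most $2(d+1)\delta|Q|$.

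**Step 4: Recursion.** Let $B_1,\dots,B_N$ be the cells of $Q'$. Let $y_\nu\in\Omega^k$ be the state at the first step of $B_\nu$, and introduce a free final state $y_{N+1}$. The restricted value from Step 3 equals

$$\max_{y_1,\dots,y_{N+1}}\sum_\nu W_\nu(y_\nu,y_{\nu+1},z).\tag{5}$$

Here $W_\nu$ is the best value on $B_\nu$ with heavy coordinates frozen, starting at $y_\nu$ and paying for the final switch to $y_{\nu+1}$. We set $w_T=0$ if needed. Maximizing over $y_{N+1}$ removes the last switching cost.

For a one-step cell, $W_\nu$ is read directly. For a multi-step cell $B=\{i,\dots,j\}$, the reward at step $i$ and the heavy switching costs at boundary $j$ are also read directly. What remains is a problem in the light coordinates on steps $i+1,\dots,j$, with parameter $(y_\nu,y_{\nu+1},z)$.

Absorb the light switching costs at boundaries $i$ and $j$ into its first and last rewards. Each absorbed term has size and Lipschitz constant at most $12k|B|/\delta$, so increase the corresponding step length by that amount. The result is a $(k',2k+m)$-problem with $k'<k$ and total length at most $25k|B|/\delta$. Its parameter $\ell$ increases by at most $\log(25k/\delta)$, and each of its reads costs $O(1)$ original reads.

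The induction hypothesis at accuracy $\delta^2$ estimates $W_\nu$ with expected sup-norm error at most $25k\delta|B|$. These errors add in (5). We obtain $\hat W_Q$ with $\mathbb E\|\hat W_Q-W_Q\|_\infty\le C\delta|Q|$, using polynomially many reads in $\ell/\delta$.

**Step 5: Sampling leaves.** Draw $S=\lceil\delta^{-3}\rceil$ uniform points in $[0,\Lambda)$ and find their leaves $Q_1,\dots,Q_S$. Return

$$\hat W=\frac{\Lambda}{S}\sum_{i=1}^S\frac{\hat W_{Q_i}}{|Q_i|}.$$

With exact leaf values, this is unbiased for $\sum_QW_Q$. Apply Hoeffding's inequality on a $\delta$-net of $\Omega^m$ of size at most $(C/\delta)^{dm}$. The expected sup-norm sampling error is at most

$$C\Lambda\Big(\delta+\sqrt{\log(1/\delta)/S}\Big)\le C\delta\Lambda.$$

Estimating the leaf values adds at most $C\delta\Lambda$. Together with (4), this proves the lemma. ∎

### B.4. Proof of Proposition 5.1(b)

For the analysis, draw $CK^2\varepsilon^{-2}\log K$ observations at every dose in advance. The design collects a dose's observations only when it first needs them. By Hoeffding's inequality, the empirical laws satisfy

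$$\max_t\|\hat p_t-p_t\|\le c\varepsilon/K\tag{6}$$

with probability at least $7/8$, where $c$ can be made as small as required. Assume (6).

Let $\hat\Delta_t$ be a nearest point of $\mathcal C$ to $\hat p_t-\hat p_{t-1}$. Then $\|\hat\Delta_t-\Delta_t\|\le4c\varepsilon/K$. Hoffman (1952) shows that the distance to the nonempty solution set of a linear system is at most a constant, depending only on its matrix, times the constraint violation. Thus $\mathcal Y(\Delta)$ is Lipschitz on $\mathcal C$ in Hausdorff distance. It follows that $h(u,\cdot)$ is $C$-Lipschitz for $\|u\|_\infty\le2$. Replacing $(p_t,\Delta_t)$ by $(\hat p_t,\hat\Delta_t)$ in Lemma B.1 therefore changes the maximum by at most $\varepsilon/4$.

The resulting maximum is the value of a $(d,0)$-problem. Its weights are $\hat p_t$ and its rewards are $h(\cdot,\hat\Delta_t)$, with the two boundary terms of $G$ absorbed into steps $1$ and $K$. By (3) and (6), valid lengths are

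$$\lambda_t=8\Big(\langle\operatorname{ht},\hat p_t-\hat p_{t-1}\rangle+\frac1K+\mathbb I\{t\in\{1,K\}\}\Big).$$

They satisfy $\lambda_t\ge4/K$ and $\Lambda\le8(d+3)$, so we may take $\ell=C\log K$. Their partial sums telescope. Reading step $t$ consequently requires only doses $0$, $t-1$, and $t$.

Apply Lemma B.2 with $\delta=\varepsilon/(512(d+3))$. By Markov's inequality, its error exceeds $\varepsilon/4$ with probability at most $1/16$. Repeating with $-r$ estimates $V^+$. The total failure probability is at most $1/8+1/16+1/16=1/4$. We stop the algorithm at its read limit, so the sample bound also holds when (6) fails. ∎

## C. Proofs in Section 5.3

### C.1. Upper Bounds

Endpoint errors of at most $\varepsilon/2$ change each action's loss by at most $\varepsilon/2$. The plug-in action then has excess loss at most $\varepsilon$. Theorem 4.3(a) and Proposition 5.1 therefore give all upper bounds in Theorem 5.2.

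In the two-stage model with $s=0$, only $V_0$ must be estimated. The two logarithmic entries of Theorem 5.3 depend only on $sL+V_0$. By Lemma 4.1, this formula is Lipschitz in the curve, so Proposition 5.1(a) applies. The remaining entries follow from Proposition 5.1(b).

### C.2. Reduction to Testing

Put $\rho=8\varepsilon$.

**Lemma C.1.** *Let $E$ be an event determined by $(Z(0),Z(K))$, with identified set $[0,H(p)]$ for its probability. Suppose that $H\le h$ on one family of curves and $H\ge h+\rho$ on another. For each of $\pi^1$ and $\pi^o$, some return $\mathbb I_E-\kappa$ forces an $\varepsilon$-optimal action to identify the family. The negated returns do the same for $\pi^0$ and $\pi^o$.*

*Proof.* For the return $\mathbb I_E-\kappa$, we have $V^-=-\kappa$ and $V^+=H-\kappa$. Take $\kappa=h+4\varepsilon$ for $\pi^1$, and $\kappa=h/2+2\varepsilon$ for $\pi^o$. In both cases, action $0$ is better by at least $2\varepsilon$ on the first family, and action $1$ is better by at least $2\varepsilon$ on the second. Negating the return exchanges the actions, exchanges $\pi^0$ with $\pi^1$, and preserves the oracle criterion. ∎

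We also use two standard facts. If two laws have common support with masses at least $c$, their Kullback–Leibler divergence is at most $C$ times their squared $\ell_1$ distance. If two curves have divergence at most $\gamma$ at every dose, distinguishing them with probability $3/4$ takes at least $1/(2\gamma)$ units. The latter follows from the chain rule and Pinsker's inequality, and holds for adaptive designs.

### C.3. The Constant Lower Bounds

Take curves that are constant in the dose and supported on two states $a,b$, with $p_t(a)=1/2\pm2\varepsilon$. Let the return be $1$ if $Z(0)=a$ and $-1$ otherwise. The value is identified and equals $\pm4\varepsilon$. For every benchmark, the wrong action costs $4\varepsilon$, so $c\varepsilon^{-2}$ units are necessary. In the two-stage model, take $a=00$ and $b=01$, which gives $s=0$.

### C.4. The Quadratic Lower Bounds

For a wild order, the curves of Lemma A.2 have divergence at most $C\rho^2/K^2$ at each dose. Lemma C.1 with $h=0$ gives the lower bound $cK^2\varepsilon^{-2}$.

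For the two-stage model, we need curves with $I(0)=0$. In the order $(00,01,10,11)$, take

$$p_0=(\tfrac12,\tfrac12,0,0),\qquad p_1=(\tfrac14,\tfrac12,\tfrac18,\tfrac18).$$

Follow these with $M=\lfloor(K-1)/2\rfloor$ blocks of two steps, and keep the curves constant afterward. In each block, the first curve moves mass $\rho/M$ from $00$ to $10$, and then from $10$ to $11$. The second curve moves it directly from $00$ to $11$ at the first step.

For $\rho\le1/8$, all masses at positive doses are at least $1/8$. The divergence at each dose is again at most $C\rho^2/K^2$. Both curves have $q_t\equiv1/2$, while their total declines are $D=\rho$ and $D=0$. By Lemma 4.1, their identified sets for $e_2$ are $[0,1/8]$ and $[0,1/8+\rho]$.

Apply Lemma C.1 to $E=l_2$. The return $\mathbb I_E-\kappa$ has $s=1$, and its negative has $s=-1$. This gives all four quadratic entries of Theorem 5.3.

### C.5. The Logarithmic Lower Bounds

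Let $v_0\prec v_1\prec v_2$ and $K\ge\varepsilon^{-2}$. On these three states, take $p_0=(2/3,1/3,0)$ and $p_1=(1/3,1/3,1/3)$. Starting at dose $2$, form $m=\lfloor1/(6\rho)\rfloor$ blocks of $M=\lfloor(K-1)/m\rfloor\ge\sqrt K$ doses.

Choose one dose $\theta_j$ in each block $j$. The *null curve* moves mass $\rho$ from $v_0$ to $v_2$ at each $\theta_j$ and is otherwise constant. Its *$j$th alternative* differs only at dose $\theta_j$, where that mass is taken from $v_1$ instead. Both are valid curves, and all masses at positive doses are at least $1/6$.

Let $E=\{Z(0)=Z(K)=v_1\}$. Its probability can always be zero, because the first step can move every unit at $v_1$ to $v_2$. Its maximum is $1/3$ on a null curve and at most $1/3-\rho$ on an alternative. By Lemma C.1, it suffices to bound the cost of distinguishing these families.

Suppose that a design does so with $n$ units. Run it on a null curve with independent uniform $\theta_1,\dots,\theta_m$. Some block $j$ receives at most $n/m$ units in expectation. Put $B=\rho^2n/m$.

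Given the other locations, only observations in block $j$ depend on $\theta_j$. Each has divergence at most $C\rho^2$ from the law before that block's jump. The conditional mutual information between $\theta_j$ and the transcript is therefore at most $CB$.

Fix a small constant $c_0$, and let $\mathcal L$ be the set of doses in block $j$ used more than $c_0/\rho^2$ times. Then $\mathbb E|\mathcal L|\le B/c_0$. An independent uniform dose would lie in $\mathcal L$ with probability at most $B/(c_0M)$. The data-processing inequality gives

$$\Pr(\theta_j\in\mathcal L)\,\log(c_0M/B)\le CB+\log2.$$

Suppose that $B\le c\log M$ for a sufficiently small $c$. Since $M\ge1/\varepsilon$ is large, $\Pr(\theta_j\in\mathcal L)\le1/8$. Fix locations for which this bound holds.

Now abort the design before it uses dose $\theta_j$ more than $c_0/\rho^2$ times. The stopped experiments under the null curve and its $j$th alternative have divergence at most $Cc_0$. We choose $c_0$ so that their total variation distance is at most $1/8$.

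Under the null, the design finishes and reports "null" with probability at least $3/4-1/8$. Under the alternative it therefore does so with probability at least $1/2$, contradicting its error bound. Hence

$$n\ge c\,m\rho^{-2}\log M\ge c\,\varepsilon^{-3}\log K.$$

This proves the lower bound in Theorem 5.2(ii). In the two-stage model, take $(v_0,v_1,v_2)=(00,01,11)$. Then $I(0)=0$ and $E=l_3$. The return $\mathbb I_E-\kappa$ has $s=-1$, and its negative has $s=1$. This gives the two logarithmic entries of Theorem 5.3 and completes both proofs. ∎
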